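\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Cu{\overline{C}}
\def\Cl{\underline{C}}
\def\Vb{\overline{V}}
\allowdisplaybreaks

\begin{document}

\title{\bf A Near-Linear Time Algorithm for Single-Generator Unit Commitment with Ramping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the scheduling of one generator over $T$ periods under minimum-up/-down time and ramping constraints. The standard exact algorithm for convex quadratic costs, due to Frangioni and Gentile (2006), takes $O(T^3)$ time. We show that the problem can be solved 1) in $O(T\log^4T)$ time for convex quadratic costs, which is optimal up to the logarithmic factor, and 2) in $O((T+B+\sqrt{LTB})\log^5(T+B))$ time for convex piecewise quadratic costs with $B$ breakpoints in total, where $L$ is the minimum-up time. The ramp-up and ramp-down rates may differ, and neither bound depends on them or on the generation limits. The main step is a bound on how often the optimal dispatch changes its ramps as an online interval slides or grows.
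\end{abstract}

\section{Introduction}

We consider a generator over $T\ge2$ periods, with minimum-up and minimum-down times $L,\ell\in[1,T-1]_\Z$, where $[a,b]_\Z$ denotes the integers from $a$ to $b$. While online, it produces between $\Cl\ge0$ and $\Cu$, and from one period to the next its output rises by at most $V^+>0$ and falls by at most $V^->0$. Its output is at most $\Vb^+$ in a start-up period and at most $\Vb^-$ just before a shut-down. With output $x$, online status $y$ and start-up indicator $u$, the feasible set $P$ consists of all $(x,y,u)\in\R^T\times\{0,1\}^T\times\{0,1\}^{T-1}$ with
\begin{subequations}
\begin{align}
&\textstyle\sum_{i=t-L+1}^{t}u_i\le y_t, && t\in[L+1,T]_\Z,\label{up}\\
&\textstyle\sum_{i=t-\ell+1}^{t}u_i\le 1-y_{t-\ell}, && t\in[\ell+1,T]_\Z,\\
&y_t-y_{t-1}\le u_t, && t\in[2,T]_\Z,\label{logic}\\
&\Cl y_t\le x_t\le\Cu y_t, && t\in[1,T]_\Z,\\
&x_t-x_{t-1}\le V^+y_{t-1}+\Vb^+(1-y_{t-1}), && t\in[2,T]_\Z,\\
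&x_{t-1}-x_t\le V^-y_t+\Vb^-(1-y_t), && t\in[2,T]_\Z.
\end{align}
\end{subequations}
We make the customary assumption \cite{elgersma,panguan} that
\begin{equation}\label{assume}
\Cl\le\Vb^+\le\Cl+V^+,\qquad \Cl\le\Vb^-\le\Cl+V^-.
\end{equation}
Equal upward and downward parameters give the set studied by Pan and Guan \cite{panguan}. Their ramping-up set $P^U$ is the case $V^-=\Cu-\Cl$, $\Vb^-=\Cu$, and their ramping-down set $P^D$ is the symmetric case. The single-generator unit commitment problem is
\begin{equation}\label{uc}
\min\Bigl\{\sum_{t:\,y_t=1}f_t(x_t)+\sum_{t=2}^Tc_tu_t:\ (x,y,u)\in P\Bigr\}.
\end{equation}
Here $c_t\in\R$ is a start-up cost and $f_t$ is the operating cost net of revenue. Each $f_t$ is continuous, convex and piecewise quadratic on $[\Cl,\Cu]$; linear pieces are allowed. We write $B$ for the total number of interior breakpoints and put $n=T+B$. Running times count arithmetic operations and comparisons.

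Lagrangian methods for unit commitment and for convex hull pricing solve \eqref{uc} for every generator in every iteration. Frangioni and Gentile \cite{fg} solve it in $O(T^3)$ time for quadratic costs by computing the optimal dispatch of every possible online interval. Their dynamic program also underlies the exact extended formulations in \cite{bacci,knueven}. Guan, Pan and Zhou \cite{gpz} reduce its shortest path phase to $O(T^2)$. For piecewise linear costs they give a second algorithm, which enumerates candidate output values like those listed in \cite{panguan}. That algorithm is linear in $T$, but its constant grows with the ratio of the generation range to the ramp rate. Wuijts, van den Akker and van den Broek \cite{wuijts} discard dominated value functions and observe linear scaling in experiments. Balanced trees, as used in \cite{aps}, speed up the method of \cite{fg} to $O(T^2\log T)$, but no method that tabulates all intervals can be subquadratic. To our knowledge, no subquadratic worst-case bound was known, even for linear costs with arbitrary ramp rates.

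We prove the bound $O(T\log^4T)$ for $B=0$ in Theorem \ref{thm1}, and the bound $O((n+\sqrt{LTB})\log^5n)$ in general in Theorem \ref{thm2}. Several tools are classical. Our monotonicity arguments are of the kind developed in \cite{gv,topkis}, and the search for minima in a Monge array follows \cite{smawk,gg}. Contracting whatever stays fixed over a batch of queries is an idea from offline minimum spanning tree algorithms \cite{eppstein}. The dyadic grouping in Proposition \ref{nested} is familiar from envelopes of line segments \cite{hersh}. The new ingredient is the pair of counting bounds in Propositions \ref{sliding} and \ref{nested}. They show that contraction leaves only a near-linear amount of work.

\section{Structure of Optimal Dispatches for Online Intervals}

We measure output by $p_t=x_t-\Cl$ and regard $f_t$ as a function of $p_t$. Let $\alpha=\Vb^+-\Cl$, $\beta=\Vb^--\Cl$ and $\Lambda=L-1$. A \emph{run} $(s,e)$, with $s\le e$, is an online interval $[s,e]_\Z$. Its \emph{edges} are the indices $t\in[s+1,e]_\Z$, and the \emph{increment} on edge $t$ is $\Delta_t=p_t-p_{t-1}$. A \emph{dispatch} of the run is a vector $(p_s,\dots,p_e)$ with entries in $[0,\Cu-\Cl]$ and increments in $[-V^-,V^+]$, such that $p_s\le\alpha$ if $s>1$ and $p_e\le\beta$ if $e<T$. Let $D(s,e)$ be the minimum of $\sum_{t=s}^ef_t(p_t)$ over all dispatches.

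Constraints \eqref{up}--\eqref{logic} say that $u$ marks the start-ups, that consecutive runs are separated by at least $\ell$ offline periods, and that every run with $s>1$ and $e<T$ has at least $L$ periods \cite{rt}. Let $F(s)$ be the least cost up to and including a start-up at $s$, and let $G(e)$ be the least cost up to a shut-down right after $e$. Then
\begin{align}
F(s)&=c_s+\min\Bigl\{0,\ \min_{1\le e\le s-\ell-1}G(e)\Bigr\}, && s\in[2,T]_\Z,\label{F}\\
G(e)&=\min\Bigl\{D(1,e),\ \min_{2\le s\le e-\Lambda}\bigl(F(s)+D(s,e)\bigr)\Bigr\}, && e\in[1,T-1]_\Z,\label{G}
\end{align}
and the optimal value of \eqref{uc} is
\begin{equation}\label{opt}
\min\Bigl\{0,\ D(1,T),\ \min_eG(e),\ \min_s\bigl(F(s)+D(s,T)\bigr)\Bigr\}.
\end{equation}
The difficulty lies in the inner minimum of \eqref{G}. From now on, runs satisfy $2\le s\le e\le T-1$ unless stated otherwise, and they may be shorter than $L$.

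The dispatches of a run form a nonempty compact set, closed under componentwise minimum $\wedge$ and maximum $\vee$. Since the cost is separable, there is a componentwise least optimal dispatch. We denote it by $p^{s,e}$ and its increments by $\Delta^{s,e}$. Reversing time exchanges $(V^+,\alpha)$ with $(V^-,\beta)$ and negates the increments. We use this symmetry freely.

\begin{proposition}\label{monge}
If $s\le s'\le e\le e'$, then
\[
D(s,e')+D(s',e)\le D(s,e)+D(s',e').
\]
If $[s,e]_\Z\subseteq[s',e']_\Z$, then $p^{s,e}\le p^{s',e'}$ on $[s,e]_\Z$.
\end{proposition}
\begin{proof}
Let $p,p'$ be dispatches of intersecting runs $I,I'$, extended by zero to all periods. By \eqref{assume}, all their increments lie in $[-V^-,V^+]$, so the same holds for $p\wedge p'$ and $p\vee p'$. The first period of $I\cap I'$ is the first period of $I$ or of $I'$, so $p\wedge p'\le\alpha$ there. In the first period of $I\cup I'$, both $p$ and $p'$ are at most $\alpha$. The last periods are symmetric. Hence $p\wedge p'$ is a dispatch of $I\cap I'$, and $p\vee p'$ is a dispatch of $I\cup I'$. Their total cost equals that of $p$ and $p'$, which gives the first claim.

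If $I\subseteq I'$ and $p,p'$ are the least optimal dispatches, then $p\wedge p'$ must be optimal for $I$. Thus $p\le p\wedge p'\le p'$.
\end{proof}

Consider nested runs $I=[s,e]_\Z\subseteq I'=[s',e']_\Z$, with least optimal dispatches $p,p'$ and increments $\Delta,\Delta'$. Put $\delta=p'-p\ge0$ on $I$. We call an index $t$
\begin{itemize}
\item \emph{opening} if $t=s=s'$, or if $t$ is an edge of $I$ with $\Delta_t<V^+$ and $\Delta'_t>-V^-$;
\item \emph{closing} if $t=e+1=e'+1$, or if $t$ is an edge of $I$ with $\Delta_t>-V^-$ and $\Delta'_t<V^+$.
\end{itemize}
An edge with $\delta_t>\delta_{t-1}$ is opening, and an edge with $\delta_t<\delta_{t-1}$ is closing.

\begin{proposition}\label{exchange}
If $i<j$, $i$ is opening and $j$ is closing, then $\delta=0$ on $[i,j-1]_\Z$.
\end{proposition}
\begin{proof}
Otherwise take a maximal subinterval $J=[i',j'-1]_\Z$ of $[i,j-1]_\Z$ on which $\delta>0$. Either $i'=i$ or $\delta_{i'-1}=0<\delta_{i'}$, so $i'$ is opening. Likewise $j'$ is closing.

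For small $\epsilon>0$, raise $p$ by $\epsilon$ on $J$ and lower $p'$ by $\epsilon$ on $J$. The new values lie between $p_t$ and $p'_t$. Only the increments at $i'$ and $j'$ are affected, and they remain feasible by the definition of opening and closing. If $i'=s$, then $s=s'$ and $p_s+\epsilon\le p'_s\le\alpha$. The case $j'=e+1$ is symmetric. So both new vectors are dispatches.

By convexity their total cost has not increased, so both are optimal. This contradicts the choice of $p'$ as the least optimal dispatch.
\end{proof}

\begin{proposition}\label{move}
Suppose that $I'$ has exactly one more period than $I$.
\begin{itemize}
\item[(i)] On the edges of $I$, we have $\Delta'\ge\Delta$ if $e'=e+1$, and $\Delta'\le\Delta$ if $s'=s-1$.
\item[(ii)] $\sum_{t=s+1}^e|\Delta'_t-\Delta_t|\le2(V^++V^-)$.
\item[(iii)] At most one edge $t$ of $I$ has $\Delta_t\ne\Delta'_t$ with both values in $(-V^-,V^+)$.
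\end{itemize}
\end{proposition}
\begin{proof}
By symmetry let $e'=e+1$, so that $s$ is opening. If $\delta_t<\delta_{t-1}$, then $t$ is closing, and Proposition \ref{exchange} gives $\delta_{t-1}=0$. This contradicts $\delta_t\ge0$, and (i) follows. The sum in (ii) therefore equals $\delta_e-\delta_s\le p'_e\le\beta+V^-\le2V^-$.

For (iii), suppose that $t<t'$ are two such edges. Since $t'$ is closing, $\delta$ vanishes on $[s,t'-1]_\Z$. Hence $\Delta_t=\Delta'_t$, a contradiction.
\end{proof}

A \emph{move} passes, in either direction, between two runs as in Proposition \ref{move}. A \emph{change} is a move together with an edge of the smaller run whose increment differs in the two least optimal dispatches. By (iii), in all but at most one change per move, the increment arrives at or departs from one of the limits $-V^-$ and $V^+$. We now count changes along two kinds of sequences.

\begin{proposition}\label{sliding}
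Let $Y\subseteq[2,T-1-\Lambda]_\Z$ be an interval. Consider the sequence that passes from $(s,s+\Lambda)$ through $(s,s+\Lambda+1)$ to $(s+1,s+\Lambda+1)$, for $s=\min Y,\dots,\max Y-1$. It has $O(|Y|+L)$ changes.
\end{proposition}
\begin{proof}
There are fewer than $2|Y|$ moves and fewer than $|Y|+L$ edges. Each edge belongs to consecutive runs of the sequence, and by Proposition \ref{move}(i) its increment never decreases. So it departs from $-V^-$ at most once, arrives at $V^+$ at most once, and has no other arrivals or departures.
\end{proof}

When a run grows at both ends, the increments are no longer monotone. The next bound replaces monotonicity.

\begin{proposition}\label{nested}
Let $I_0\subset I_1\subset\dots\subset I_N$ be a sequence of $N\ge1$ moves in which at most $m$ distinct edges change. Then it has $O((m+N)\log(N+1))$ changes.
\end{proposition}
\begin{proof}
Let $p^\tau$ be the least optimal dispatch of $I_\tau$, with increments $\Delta^\tau$. We ignore edges that never change. For each edge and each limit, there is at most one more arrival than there are departures. By Proposition \ref{move}(iii) and symmetry, it therefore suffices to count departures from $-V^-$. These are the pairs $(\tau,t)$ with $\Delta_t^{\tau-1}=-V^-<\Delta_t^\tau$. At such a departure,
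\begin{equation}\label{rise}
p_t^\tau-p_t^{\tau-1}>p_{t-1}^\tau-p_{t-1}^{\tau-1}\ge0.
\end{equation}

A full ascent of an increment from $-V^-$ to $V^+$ uses variation at least $V^++V^-$. By Proposition \ref{move}(ii), all edges together make at most $2N$ full ascents. In particular, at most $2N$ departures have $\Delta^\tau_t=V^+$.

A \emph{spell} of $t$ is a maximal interval of indices $\tau$ on which $t$ is an edge of $I_\tau$ and $\Delta_t^\tau<V^+$. We keep only the spells in which the value $-V^-$ occurs. Every remaining departure $(\tau,t)$ has $\tau$ in such a spell of $t$. Between two kept spells of the same edge there is a full ascent, so at most $m+2N$ spells are kept. Partition each of them into $O(\log(N+1))$ dyadic intervals, that is, intervals of the form $[k2^r,(k+1)2^r-1]_\Z$.

Fix a dyadic interval $J$, and let $E_J$ be the set of edges for which $J$ is one of these parts. We claim that there are no two departures $(\tau,t')$ and $(\tau',t)$ with
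\[
\tau<\tau'\ \text{ in }J,\qquad t<t'\ \text{ in }E_J.
\]
Suppose there were, and compare $I_\tau$ with $I_{\tau'}$. The edge $t$ is opening, since $\Delta_t^\tau<V^+$ and $\Delta_t^{\tau'}>-V^-$. The edge $t'$ is closing, since $\Delta_{t'}^\tau>-V^-$ and $\Delta_{t'}^{\tau'}<V^+$. Proposition \ref{exchange} gives $p_t^\tau=p_t^{\tau'}$. But Proposition \ref{monge} and \eqref{rise} give $p_t^\tau\le p_t^{\tau'-1}<p_t^{\tau'}$. This proves the claim.

Thus the departures in $J\times E_J$, listed lexicographically, are nondecreasing in both coordinates. Their number is at most $|J|+|E_J|$. Summing over the dyadic intervals $J\subseteq[0,N]_\Z$ completes the proof, because $\sum_J|J|=O(N\log(N+1))$ and $\sum_J|E_J|=O((m+N)\log(N+1))$.
\end{proof}

\section{Near-Linear Time Algorithm for Quadratic Costs}

We first recall how to solve a single dispatch problem. A \emph{chain} is a problem of the form
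\[
\min\Bigl\{\sum_{i=1}^{\omega}g_i(z_i):\ l_i\le z_i-z_{i-1}\le r_i,\ i\in[2,\omega]_\Z\Bigr\},
\]
where each $g_i$ is continuous, convex and piecewise quadratic on a compact interval, to which $z_i$ is confined. Its \emph{size} is the total number of pieces. The next proposition combines the recursion of \cite{fg} with the data structure of \cite{aps}.

\begin{proposition}\label{solver}
For a feasible chain of size $k$, the least optimal solution can be computed in $O(k\log(k+1))$ time. Given numbers $\theta_i$, the same time suffices to compute, for every $i$, the optimal value of the subchain $z_1,\dots,z_i$ with the extra constraint $z_i\le\theta_i$.
\end{proposition}
\begin{proof}
Let $\phi_i(z)$ be the optimal value of this subchain when $z_i=z$. It is convex and piecewise quadratic. Let $\zeta_i$ be its least minimizer. Then $\phi_1=g_1$ and
\begin{equation}\label{rec}
\phi_i(z)=g_i(z)+
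\begin{cases}
\phi_{i-1}(z-l_i), & z\le\zeta_{i-1}+l_i,\\
\phi_{i-1}(\zeta_{i-1}), & \zeta_{i-1}+l_i\le z\le\zeta_{i-1}+r_i,\\
\phi_{i-1}(z-r_i), & z\ge\zeta_{i-1}+r_i.
\end{cases}
\end{equation}
Store the pieces of $\phi_i$ in order in a balanced search tree that supports splitting and joining. The operations ``translate the argument and add a quadratic'' have constant-size descriptions and are closed under composition, so they can be applied lazily to subtrees.

A step of \eqref{rec} finds $\zeta_{i-1}$ by one descent of the tree, splits there, translates both sides and inserts a constant piece. It then cuts the domain to that of $g_i$ and adds $g_i$ piece by piece. This takes $O(1)$ tree operations per piece of $g_i$. The requested value is $\phi_i(\min\{\zeta_i,\theta_i\})$.

Finally, set $z_\omega=\zeta_\omega$ and let $z_{i-1}$ be the point of $[z_i-r_i,z_i-l_i]$ nearest to $\zeta_{i-1}$. Each choice is the least one that is optimal given the later choices, so we obtain the least optimal solution.
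\end{proof}

For the rest of this section let $B=0$. A \emph{box} $R=[s_1,s_2]_\Z\times[e_1,e_2]_\Z$, with $s_1\le e_1$ and $s_2\le e_2$, stands for the runs $(s,e)\in R$ with $s\le e$. If $s_2\le e_1$, we call $[s_2,e_1]_\Z$ its \emph{core}. For every edge $t$ of the core and every $(s,e)\in R$, Proposition \ref{move}(i) gives
\begin{equation}\label{sandwich}
\Delta_t^{s_1,e_1}\le\Delta_t^{s,e}\le\Delta_t^{s_2,e_2}.
\end{equation}
We call $t$ \emph{frozen} if the two outer values are equal. Let $m(R)$ be the number of core edges that are not frozen, with $m(R)=0$ if there is no core.

The \emph{reduced chain} of $R$ is obtained from the dispatch problem on $[s_1,e_2]_\Z$, without start-up and shut-down limits, by fixing every frozen increment at its common value. Each maximal group of periods joined by frozen edges becomes one variable, namely the output in its first period. The cost of this variable is a sum of translated quadratics, hence a single quadratic on an interval. The number $\omega(R)$ of variables satisfies
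\begin{equation}\label{omega}
\omega(R)\le1+(s_2-s_1)+(e_2-e_1)+m(R).
\end{equation}

\begin{proposition}\label{reduce}
Given the reduced chain of $R$, each of the following takes $O(1)$ calls of Proposition \ref{solver} on at most $\omega(R)$ variables, plus linear time:
\begin{itemize}
\item[(i)] computing $D(s,e)$ and $p^{s,e}$, in reduced form, for one run of $R$;
\item[(ii)] computing $D(s,e)$ for one $e\in[e_1,e_2]_\Z$ and all $s\in[s_1,s_2]_\Z$, if $R$ has a core;
\item[(iii)] constructing the reduced chain of a box $R'\subseteq R$.
\end{itemize}
\end{proposition}
\begin{proof}
Every run of $R$ consists of whole variables. By \eqref{sandwich}, its least optimal dispatch satisfies the added equations. So this dispatch is the least optimal solution of the corresponding subchain, once the limits $p_s\le\alpha$ and $p_e\le\beta$ are imposed. This gives (i). For (ii), run Proposition \ref{solver} backward from $e$, with the start-up limit as the threshold.

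For (iii), first discard the periods outside the range of $R'$. If $R'$ has no core, then neither has $R$, and we are done. Otherwise, edges frozen for $R$ remain frozen for $R'$. Solve the two corner runs of $R'$ in \eqref{sandwich} by (i), and merge across the newly frozen edges.
\end{proof}

For an interval $X\subseteq[2,T-1-\Lambda]_\Z$, let $R(X)=X\times(X+\Lambda)$ and $\omega(X)=\omega(R(X))$. The periods of $X$ lie in distinct variables, so $\omega(X)\ge|X|$.

\begin{proposition}\label{diag}
If $X_1,\dots,X_r$ are disjoint subintervals of an interval $Y\subseteq[2,T-1-\Lambda]_\Z$, then $\sum_i\omega(X_i)=O(|Y|+L)$.
\end{proposition}
\begin{proof}
The two corners of $R(X_i)$ in \eqref{sandwich} lie on the sequence of Proposition \ref{sliding}. Every core edge that is not frozen changes somewhere between them. Different intervals $X_i$ use different moves, so $\sum_im(R(X_i))=O(|Y|+L)$. Now apply \eqref{omega}.
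\end{proof}

\begin{proposition}\label{search}
Let $X$ be split into nonempty intervals $X_1<X_2$. Given the reduced chain of $R(X)$ and the numbers $F(s)$ for $s\in X_1$, we can compute
\[
\min_{s\in X_1}\bigl(F(s)+D(s,e)\bigr)\qquad\text{for all }e\in X_2+\Lambda,
\]
together with minimizers, in $O(\omega(X)\log^3T)$ time. The reduced chains used have $O(\omega(X)\log^2T)$ variables in total.
\end{proposition}
\begin{proof}
We search recursively, starting from the box $X_1\times(X_2+\Lambda)$. This box and all its sub-boxes have cores. In a box $[s_1,s_2]_\Z\times[e_1,e_2]_\Z$, take the middle value $e$ and find a minimizer $s^*\in[s_1,s_2]_\Z$ by Proposition \ref{reduce}(ii). By Proposition \ref{monge}, later ends have a minimizer at most $s^*$, and earlier ends have one at least $s^*$. So we recurse on
\[
[s^*,s_2]_\Z\times[e_1,e-1]_\Z\quad\text{and}\quad[s_1,s^*]_\Z\times[e+1,e_2]_\Z,
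\]
when they are nonempty, building their chains by Proposition \ref{reduce}(iii). The depth is $O(\log T)$.

Fix a depth, and order its boxes by increasing $e$. The longest run $(s_1,e_2)$ of each box is contained in the shortest run $(s_2,e_1)$ of the next. Hence there are two growing sequences of at most $|X|$ moves, within $X_1\times(X_2+\Lambda)$, that traverse all these boxes in order. Inside each box they follow the routes
\[
(s_2,e_1)\to(s_1,e_1)\to(s_1,e_2)\quad\text{and}\quad(s_2,e_1)\to(s_2,e_2)\to(s_1,e_2),
\]
respectively.

If a core edge of a box is not frozen, then it changes between $(s_1,e_1)$ and $(s_1,e_2)$, or between $(s_1,e_2)$ and $(s_2,e_2)$. So it changes on one of the two routes through that box. Thus $\sum_Rm(R)$, over the boxes at this depth, is at most the number of changes in the two sequences.

Edges frozen for $R(X)$ never change in these sequences, and fewer than $\omega(X)$ other edges are involved. Proposition \ref{nested} gives $\sum_Rm(R)=O(\omega(X)\log T)$. The number of boxes and the sum of their side lengths are $O(|X|)$. By \eqref{omega}, each depth therefore has $O(\omega(X)\log T)$ variables. Each chain is used in $O(1)$ calls of Proposition \ref{solver}, which costs $O(\log T)$ per variable.
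\end{proof}

\begin{theorem}\label{thm1}
If every $f_t$ is convex quadratic or linear, then problem \eqref{uc} can be solved in $O(T\log^4T)$ time.
\end{theorem}
\begin{proof}
One forward and one backward pass of Proposition \ref{solver} give all values $D(1,e)$ and $D(s,T)$. Initialize $G(e)=D(1,e)$. If $Y=[2,T-1-\Lambda]_\Z$ is nonempty, build the reduced chain of $R(Y)$ from the original data and visit $Y$. Visiting an interval $X$ means the following.
\begin{itemize}
\item[1)] If $X=\{s\}$, compute $F(s)$ from \eqref{F}. Replace $G(s+\Lambda)$ by $F(s)+D(s,s+\Lambda)$ if this is smaller.
\item[2)] Otherwise, halve $X$ into $X_1<X_2$ and build the reduced chains of $R(X_1)$ and $R(X_2)$. Visit $X_1$. Then update $G(e)$, for $e\in X_2+\Lambda$, with the minima from Proposition \ref{search}. Then visit $X_2$.
\end{itemize}

Consider a pair $(s,e)$ in \eqref{G}. If $s=e-\Lambda$, it is handled at the leaf $\{s\}$. Otherwise it is handled at the interval whose halves separate $s$ from $e-\Lambda$, after $F(s)$ has been computed. Hence $G(e)$ is final for all $e<s+\Lambda$ when the leaf $\{s\}$ is reached. This includes all values needed in \eqref{F}, which we evaluate with a running minimum.

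After the visit, compute the remaining values $F(s)$ and evaluate \eqref{opt}. Backtracking gives the optimal runs. They are disjoint, so Proposition \ref{solver} dispatches all of them in $O(T\log T)$ time.

There are $O(\log T)$ levels of intervals. By Proposition \ref{diag},
\begin{equation}\label{total}
\sum_X\omega(X)=O(T\log T).
\end{equation}
By Propositions \ref{reduce} and \ref{search}, the work at $X$ is $O(\omega(X)\log^3T)$.
\end{proof}

\begin{remark}
In particular, a linear function can be optimized over each of $\mathrm{conv}(P)$, $\mathrm{conv}(P^U)$ and $\mathrm{conv}(P^D)$ in $O(T\log^4T)$ time. For $M$ generators with quadratic costs, the Lagrangian dual function of the demand constraints and a supergradient can be evaluated in $O(MT\log^4T)$ time.
\end{remark}

\section{Subquadratic Time Algorithm for Piecewise Quadratic Costs}

We now allow $B>0$. The counting bounds still hold, because they use only convexity. However, merging periods no longer removes their breakpoints. We handle this in two ways, one for chains with many variables and one for chains with few.

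For the first, let $R$ have a core. By Proposition \ref{monge}, the least optimal dispatch of every run of $R$ lies between $p^{s_2,e_1}$ and $p^{s_1,e_2}$ on the core. We \emph{trim} the reduced chain by restricting each core variable to this range and discarding all breakpoints outside its interior. Proposition \ref{reduce} remains valid. Part (iii) now solves two more corner runs, and sorts the breakpoints of merged variables. Let $B(X)$ be the number of breakpoints in the chain of $R(X)$.

\begin{proposition}\label{trim}
With trimmed chains, the search in Proposition \ref{search} takes $O(\omega(X)\log^3n+B(X)\log^2n)$ time.
\end{proposition}
\begin{proof}
It suffices to show that the chains at one depth have at most $3B(X)$ breakpoints in total. Each of them comes from a breakpoint of some variable $v$ in the chain of $R(X)$.

Suppose that $v$ lies outside the core of a box at this depth, but within its range. Then $v$ is a single period of $[s_1,s_2-1]_\Z$ or of $[e_1+1,e_2]_\Z$. Each possibility occurs for at most one box.

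If $v$ lies in the core, the breakpoint survives only if it is strictly between the values of $v$ in $p^{s_2,e_1}$ and $p^{s_1,e_2}$. The longest run of each box is contained in the shortest run of the next. By Proposition \ref{monge}, these open intervals are disjoint for different boxes. So this case also occurs at most once.
\end{proof}

For the second way, we keep sums of cost functions unevaluated.

\begin{proposition}\label{implicit}
Suppose that at most $q\le n$ base functions are stored in sorted arrays. Each is continuous, convex and piecewise quadratic, with $O(n)$ pieces. Consider a feasible chain with $\omega\le q$ variables, whose costs are sums of translates of base functions restricted to intervals. Suppose that each base function is used at most once in the chain. Then the output of Proposition \ref{solver} can be computed in $O(\omega q\log^2n)$ time.
\end{proposition}
\begin{proof}
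Represent $\phi_i$ by $O(i)$ consecutive segments. On each segment, $\phi_i$ is a constant plus a sum of at most $q$ translated base functions. We store this sum as a list, together with one offset common to the whole list.

A step of \eqref{rec} splits one segment, which copies $O(q)$ entries. It updates $O(\omega)$ offsets and endpoints, and inserts one constant segment. It then appends the terms of $g_i$ to every list. Over all steps this takes $O(\omega q)$ time.

A value or a one-sided derivative of $\phi_i$ can be computed in $O(q\log n)$ time. Binary search therefore finds a segment containing $\zeta_i$ in $O(q\log^2n)$ time. Within this segment, we maintain a search interval and, for each list entry, the range of its breakpoints interior to that interval. Take the median of each range, and weight it by the length of the range. Test the one-sided derivatives at the weighted median of these medians. This either finds $\zeta_i$ or discards at least a quarter of the remaining breakpoints.

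After $O(\log n)$ tests, $\phi_i$ is a single quadratic on the search interval, and $\zeta_i$ is found directly. So each of the $\omega$ minimizers costs $O(q\log^2n)$.
\end{proof}

\begin{theorem}\label{thm2}
For convex piecewise quadratic costs with $B$ breakpoints in total, problem \eqref{uc} can be solved in $O\bigl((n+\sqrt{LTB})\log^5n\bigr)$ time, where $n=T+B$.
\end{theorem}
\begin{proof}
We run the algorithm of Theorem \ref{thm1}. Its initial passes and its final dispatch take $O(n\log n)$ time. Put $q=\max\{1,\lceil\sqrt{LB/T}\,\rceil\}$. Call an interval $X$ of the recursion \emph{heavy} if $\omega(X)>q$, and \emph{light} otherwise. Passing to a sub-box never increases the number of variables, so all descendants of a light interval are light.

At heavy intervals we use trimmed chains. Fix a period $t$ and a level of the recursion, whose intervals have length $\Theta(w)$. The breakpoints of $f_t$ can contribute to $B(X)$ only if $X$ meets $[t-\Lambda,t]_\Z$. If $w\ge L$, there are $O(1)$ such intervals. Otherwise they lie in an interval of length $O(L)$, and by Proposition \ref{diag} only $O(L/q)$ of them are heavy. Hence
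\[
\sum_{X\text{ heavy}}B(X)=O\bigl(B(1+L/q)\log T\bigr).
\]
By Proposition \ref{trim} and \eqref{total}, the work at all heavy intervals is
\[
O\bigl(T\log^4n+B(1+L/q)\log^3n\bigr).
\]
This includes building the chains of their children.

At each maximal light interval, take the costs of its at most $q$ variables as base functions. Every chain derived from it, at a descendant or within a search, is stored by lists of translated base functions and is not trimmed further. Merging variables takes $O(q)$ time per chain, and we solve the chains by Proposition \ref{implicit}. By Proposition \ref{search} and \eqref{total}, these chains have $O(T\log^3T)$ variables in total. So the work at all light intervals is $O(Tq\log^5n)$.

Finally, $BL/q\le\sqrt{LTB}$ and $Tq\le T+\sqrt{LTB}$.
\end{proof}

\begin{remark}
For piecewise linear offers with a bounded number of pieces per period, the running time is $O(T\sqrt L\log^5T)$. This is $O(T^{3/2}\log^5T)$ for every $L$.
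\end{remark}

\begin{remark}
The proofs are unchanged if $\Cu$ depends on the period. A start-up cost that is a step function of the preceding offline time, with $\kappa$ steps, affects only \eqref{F}. It requires $\kappa$ range-minimum queries per period, which add $O(\kappa T\log T)$ time. On the other hand, the method of \cite{fg} applies to general convex costs and does not need \eqref{assume}, whereas our proofs use both \eqref{assume} and the piecewise quadratic form.
\end{remark}

\section{Conclusions}

Single-generator unit commitment with ramping and convex quadratic costs can be solved in time linear in $T$, up to a polylogarithmic factor, for all minimum-up/-down times and ramp rates satisfying \eqref{assume}. With a bounded number of cost pieces per period, it can be solved in subquadratic time. Both results rest on the fact that optimal dispatches of neighboring online intervals differ, on average, in few increments. The bounds are worst-case operation counts, and we have not tested the algorithms computationally. It remains open whether the term $\sqrt{LTB}$ can be removed.

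\begin{thebibliography}{99}

\bibitem{aps} P.~K. Agarwal, J.~M. Phillips, and B.~Sadri. Lipschitz unimodal and isotonic regression on paths and trees. In \emph{Proceedings of LATIN}, 2010.

\bibitem{smawk} A.~Aggarwal, M.~M. Klawe, S.~Moran, P.~Shor, and R.~Wilber. Geometric applications of a matrix-searching algorithm. \emph{Algorithmica}, 2:195--208, 1987.

\bibitem{bacci} T.~Bacci, A.~Frangioni, C.~Gentile, and K.~Tavlaridis-Gyparakis. New mixed-integer nonlinear programming formulations for the unit commitment problems with ramping constraints. \emph{Operations Research}, doi:10.1287/opre.2023.2435.

\bibitem{elgersma} M.~B. Elgersma, K.~I. Aardal, M.~M. de Weerdt, and G.~Morales-Espa\~na. Tight formulations for unit commitment with different levels of details -- Part I: Models and theoretical insights. arXiv:2607.07421, 2026.

\bibitem{eppstein} D.~Eppstein. Offline algorithms for dynamic minimum spanning tree problems. \emph{Journal of Algorithms}, 17(2):237--250, 1994.

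\bibitem{fg} A.~Frangioni and C.~Gentile. Solving nonlinear single-unit commitment problems with ramping constraints. \emph{Operations Research}, 54(4):767--775, 2006.

\bibitem{gg} Z.~Galil and R.~Giancarlo. Speeding up dynamic programming with applications to molecular biology. \emph{Theoretical Computer Science}, 64(1):107--118, 1989.

\bibitem{gv} F.~Granot and A.~F. Veinott, Jr. Substitutes, complements and ripples in network flows. \emph{Mathematics of Operations Research}, 10(3):471--497, 1985.

\bibitem{gpz} Y.~Guan, K.~Pan, and K.~Zhou. Polynomial time algorithms and extended formulations for unit commitment problems. \emph{IISE Transactions}, 50(8):735--751, 2018. arXiv:1608.00042.

\bibitem{hersh} J.~Hershberger. Finding the upper envelope of $n$ line segments in $O(n\log n)$ time. \emph{Information Processing Letters}, 33(4):169--174, 1989.

\bibitem{knueven} B.~Knueven, J.~Ostrowski, and J.~Wang. The ramping polytope and cut generation for the unit commitment problem. \emph{INFORMS Journal on Computing}, 30(4):739--749, 2018.

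\bibitem{panguan} K.~Pan and Y.~Guan. Convex hulls for the unit commitment polytope. arXiv:1701.08943, 2017.

\bibitem{rt} D.~Rajan and S.~Takriti. Minimum up/down polytopes of the unit commitment problem with start-up costs. IBM Research Report RC23628, 2005.

\bibitem{topkis} D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26(2):305--321, 1978.

\bibitem{wuijts} R.~H. Wuijts, M.~van den Akker, and M.~van den Broek. An improved algorithm for single-unit commitment with ramping limits. \emph{Electric Power Systems Research}, 190:106720, 2021.

\end{thebibliography}

\end{document}
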